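# Quadratizations with small groups of interacting auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Boros, Crama and Rodríguez-Heck quadratized the positive monomial and several other symmetric functions of $n$ variables with about $\log n$ auxiliary variables, all of which interact with each other. We determine how much of this interaction is necessary. Suppose that the auxiliary variables form groups of sizes $s_1,s_2,\ldots$, with no products between different groups. For the positive monomial, parity, exact $k$-out-of-$n$ and at least $k$-out-of-$n$ ($k\ge2$) functions, we prove that $\sum_i(2^{s_i}-1)=\Omega(n/\log^6n)$, with no assumption on symmetry or on the coefficients. We construct quadratizations for which this sum is $O(n)$. With groups of size at most $s\le\log n$, the optimal number of auxiliary variables is therefore $sn/2^s$, up to a factor $O(\log^6n)$. For the hardest symmetric functions it is $(2+o(1))n/s$ when $\log n\ll s\ll\sqrt n$. Without any restriction on the groups it is $\sqrt{2n}+O(\log n)$, which improves the known bound $2\lceil\sqrt{n+1}\rceil$ and gives the exact leading constant.

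**Keywords** nonlinear binary optimization · pseudo-Boolean functions · quadratization · lower bounds

**Mathematics Subject Classification** 90C09 · 90C20 · 68Q17

## 1 Introduction.

A real-valued function on $\{0,1\}^n$ is called pseudo-Boolean. One way to minimize such a function is to lower its degree to two, at the price of additional variables, and then call a quadratic solver. Anthony et al. [3] formalized this reduction as follows.

**Definition 1** A quadratic polynomial $g(x,y)$ is a *quadratization* of $f$ with $m$ *auxiliary variables* if $f(x)=\min_{y\in\{0,1\}^m}g(x,y)$ for every $x\in\{0,1\}^n$.

The central example is the positive monomial $P_n(x)=x_1\cdots x_n$. Ishikawa [8] quadratized it with $\lfloor\frac{n-1}2\rfloor$ auxiliary variables. His polynomial is *$y$-linear*, that is, it contains no product $y_iy_j$. Boros, Crama and Rodríguez-Heck [5] showed that $\lceil\log n\rceil-1$ auxiliary variables are necessary and sufficient, and their polynomial contains every product $y_iy_j$. They obtained similar logarithmic bounds for parity and for the $k$-out-of-$n$ functions, and the upper bound $2\lceil\sqrt{n+1}\rceil$ for all symmetric functions.

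Products of auxiliary variables have a cost. Once $x$ is fixed, non-interacting groups of auxiliary variables can be optimized separately, but a group of size $s$ has $2^s$ states. It is thus natural to ask whether the constructions of [5] can be made to work with smaller groups.

The lower bounds of [5] do not answer this question. They multiply $g(x,y)$ over all $2^m$ vectors $y$, so they only see the *product* of the numbers of states of the groups. For instance, they allow two groups of about $\frac12\log n$ variables each. Our main result shows that the *sum* of the numbers of states must already be nearly linear in $n$. Hence the quadratizations of [8] and [5] are the two ends of a single trade-off, which we determine up to logarithmic factors.

The closest earlier lower bound is due to Anthony et al. [2]. They proved that $y$-linear quadratizations of parity need $\Omega(\sqrt n)$ auxiliary variables, by counting hyperplanes that slice the faces of the cube. Bounds for slicing edges have since improved greatly, starting with [10] and reaching $n^{1-o(1)}$ in [11] and $\Omega(n/\log n)$ in work of Wang and Zhang (see the account in [12]). However, the states of a group of size $s$ can be separated by order $4^s$ hyperplanes, so counting hyperplanes does not give the correct dependence on $s$. We use convexity and a count of linear regions instead.

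We also study the worst case over all symmetric functions. There a group of size $s$ can account for about $s^2/2$ values of the function. The construction that shows this improves the bound of [5] by a factor $\sqrt2$, and is optimal up to an additive logarithmic term.

Section 2 summarizes the bounds. Lower bounds are proved in Section 3 and upper bounds in Section 4.

## 2 Definitions, notations and summary of contributions.

We write $|x|=\sum_ix_i$ for $x\in\{0,1\}^n$, and $\log$ is the logarithm in base 2. The letters $c$ and $C$ denote positive absolute constants, which may change from one formula to the next. Quadratizations are taken in multilinear form.

**Definition 2 Groups and load.** Join two auxiliary variables of $g$ when their product has a nonzero coefficient. The connected components of this graph are the *groups* of $g$. If their sizes are $s_1,s_2,\ldots$, the *load* of $g$ is
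$$\omega(g)=\sum_i(2^{s_i}-1).$$

When $n$ is a power of two, the quadratizations of $P_n$ in [8] and in [5] have the same load, namely $n/2-1$.

**Definition 3 The functions considered.** A function is *symmetric* if it depends only on $|x|$. The *exact $k$-out-of-$n$* function $f_{=k}$, the *at least $k$-out-of-$n$* function $f_{\ge k}$ and the *parity* function $\pi_n$ are the indicators of "$|x|=k$", "$|x|\ge k$" and "$|x|$ is even". In particular, $P_n=f_{=n}$. Following [5], a function is *zero until $k$* if it vanishes for $|x|<k$ and is positive at some point with $|x|=k$.

Table 1 lists the results. Its last three rows concern the worst function in the class.

**Table 1** Number of auxiliary variables when every group has size at most $s$.

| Functions | Range of $s$ | Lower bound | Upper bound |
|---|---|---|---|
| $P_n$, $\pi_n$, $f_{=k}$, and $f_{\ge k}$ with $k\ge2$ | $1\le s\le\log n$ | $\Omega\big(sn/(2^s\log^6n)\big)$ | $O(sn/2^s)$ |
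| Symmetric | $\log n\ll s\ll\sqrt n$ | $(2-o(1))n/s$ | $(2+o(1))n/s$ |
| Symmetric | unrestricted | $\sqrt{2n}-\log n-O(1)$ | $\sqrt{2n}+\log n+O(1)$ |
| All, or zero until $k$ with $k$ fixed | unrestricted | $2^{(n+1)/2}-n-O(1)$ | $2^{(n+1)/2}+n+O(1)$ |

The restriction $k\ge2$ is necessary. After complementing the variables, $f_{\ge1}$ is a constant plus a negative monomial, so one auxiliary variable suffices [6].

We use two published results.

**Fact 1 (Bansal et al. [4], Theorem 1.3 of the arXiv version)** *Let $v_1,\ldots,v_n$ be vectors of Euclidean norm at most 1, and let $p\in[-1,1]^n$. There is a random $X\in\{-1,1\}^n$ such that $Z=\sum_i(X_i-p_i)v_i$ satisfies $\mathbb E\,e^{\theta\cdot Z}\le e^{20\|\theta\|_2^2}$ for all $\theta$.*

**Fact 2 (Montúfar et al. [9], Theorem 3.6)** *Let $F_k$ be a maximum of $N_k$ affine functions on $\mathbb R^d$. Then $\sum_kF_k$ has at most $\sum_{|I|\le d}\prod_{k\in I}(N_k-1)$ linear regions.*

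## 3 Lower bounds.

### 3.1 Symmetric functions.

The first bound is the parameter count of [2,3], carried out group by group.

**Theorem 1** *Let $l=\lceil\log(n+1)\rceil$. There is a symmetric function of $n$ variables for which every quadratization, with $m$ auxiliary variables in groups of sizes $s_i$, satisfies*
$$\binom{l+1}2+lm+\sum_i\binom{s_i+1}2\ge n.$$
*In particular, $m\ge\sqrt{2n}-l-\frac12$. If all $s_i\le s$, then $m\ge\frac{2n-l(l+1)}{s+2l+1}$.*

*Proof* Choose the $n+1$ values of the function to be linearly independent over $\mathbb Q$. As in [2], split the original variables into $l$ blocks, of sizes $1,2,\ldots,2^{l-2}$ and $n+1-2^{l-1}$, and identify the variables within each block. Every weight $0,\ldots,n$ is still attained.

Each value of the function is a sum of coefficients of the resulting polynomial in $l+m$ variables. This polynomial therefore has at least $n$ nonconstant terms, which is the first inequality. Its left-hand side is at most $\binom{l+m+1}2$, and at most $\binom{l+1}2+m(l+\frac{s+1}2)$ when all $s_i\le s$. □

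The same count, without identifying variables, applies to a function with $D$ rationally independent values and gives $\binom{n+m+1}2\ge D-1$. For fixed $k$, a zero until $k$ function can have $D=2^n-O(n^k)$. This proves the last lower bound of Table 1.

### 3.2 Sums of maxima.

In this subsection $n$ is sufficiently large and $S\subseteq\{1,\ldots,n\}$. We work with the vertex set $V_S=\{-1,1\}^S$, and $B(\rho)$ denotes the box $[-\rho,\rho]^S$ for the current set of coordinates.

A *max-sum* is an expression $F=\sum_kF_k$, in which each *unit* $F_k$ is a maximum of $N_k$ affine functions, called its *pieces*. Its *size* is $N(F)=\sum_k(N_k-1)$. A *selection* is a sum $\ell=\sum_k\ell_k$ of one piece from each unit. Every selection satisfies $\ell\le F$, and it is *active* at $x$ if $\ell(x)=F(x)$.

A *target* is a function $T$ on $V_S$ that equals $Q$ on one of the two parity classes and $Q+\alpha$ on the other, where $Q$ has degree at most two and $\alpha\ge0$. For $J\subseteq S$ and $\xi\in V_J$, a superscript $\xi$ denotes restriction to the face $x_J=\xi$. Restrictions of targets are targets.

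Our goal is Theorem 2, which says that a target represented by a small max-sum is affine on a large face. The idea is as follows. After a few coordinates are fixed, convexity forces the max-sum to be close to a quadratic function on a solid box, and this requires many linear regions. Since the coefficients may have very different magnitudes, we apply the argument to one range of magnitudes at a time, and pay for the fixed coordinates by discarding pieces.

Discarding pieces creates errors, which we measure as follows. A random vector $Y$ is *light* if $\mathbb E\,e^{\theta\cdot Y}\le e^{40\|\theta\|_2^2}$ for all $\theta$. In that case $\mathbb EY=0$ and
$$\Pr(|\theta\cdot Y|>a)\le2\exp\big(-a^2/(160\|\theta\|_2^2)\big).\tag{1}$$
A random vertex is *admissible* if it has the form $P+Y$, where $P\in B(1/12)$ may be random and $Y$ is light. The uniform random vertex is admissible. Define
$$\beta(F,T)=\sup\{\Pr(F(X)\ne T(X)):X\text{ admissible}\}.$$
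If we choose $\xi\in V_J$ uniformly and then an admissible vertex of the face $x_J=\xi$, we obtain an admissible vertex of $V_S$. Hence
$$\mathbb E_\xi\,\beta(F^\xi,T^\xi)\le\beta(F,T).\tag{2}$$

For a symmetric matrix $H=\sum_j\lambda_ju_ju_j^T$ indexed by $S$, with orthonormal eigenvectors $u_j$, set
$$W=\sum_j|\lambda_j|^{1/2}u_ju_j^T,\qquad\Psi=\operatorname{tr}W,\qquad w=\max_iW_{ii},\qquad\Delta=w\Psi.$$
Note that $|v^THv|\le\|Wv\|_2^2$ and $w\le\Psi\le nw$.

**Lemma 1** *Let $|S|\ge3$.*

*(a) For $p\in B(1)$, there is a random vertex $X$ such that $X-p$ is light and $\mathbb E\|W(X-p)\|_2^2\le80\Delta$.*

*(b) For $p\in B(1/3)$ and either parity class, there is a random vertex $X$ in that class with $\mathbb EX=p$ and $\mathbb E\|W(X-p)\|_2^2\le240\Delta$.*

*Proof* (a) Apply Fact 1 to $v_i=(e_i,\,w^{-1/2}W^{1/2}e_i)/\sqrt2$, omitting the second block if $H=0$. The first block shows that $Y=X-p$ is light. The second shows that the covariance of $W^{1/2}Y$ is at most $80wI$. Therefore $\mathbb E\|WY\|_2^2\le80w\operatorname{tr}W$.

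(b) Take the vertex from (a) and resample three fixed coordinates, say $1,2,3$. Four triples $z$ give the required parity. Choose among them with probabilities $(1+p_1z_1+p_2z_2+p_3z_3)/4$. The resampled coordinates then have means $p_1,p_2,p_3$.

Since $\|We_i\|_2^2\le\Psi W_{ii}\le\Delta$, resampling moves $WX$ by at most $6\sqrt\Delta$. The second moment is thus at most $2(80+36)\Delta$. □

**Lemma 2** *Deleting row and column $i$ of $H$ decreases $\Psi$ by at least $W_{ii}/4$.*

*Proof* The number $\Psi$ is the sum of the square roots of the singular values of $H$. After column $i$ is deleted, this sum equals $\operatorname{tr}K^{1/4}$, where $K=H^2-He_ie_i^TH$. By concavity,
$$\operatorname{tr}K^{1/4}\le\sum_j(u_j^TKu_j)^{1/4}=\sum_j|\lambda_j|^{1/2}\big(1-u_j(i)^2\big)^{1/4}\le\Psi-W_{ii}/4.$$
Deleting row $i$ does not increase any singular value. □

**Lemma 3** *Let $G$ be a max-sum of size at most $R$. Let $h(x)$ be $x^THx$ plus an affine function, where $1\le\operatorname{rank}H\le R$. If $|G-h|\le600\Delta$ on $B(1/12)$, then*
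$$w\ge\frac{c\,\Psi}{R\log^2n}.$$

*Proof* The eigenvalues of one sign contribute at least $\Psi/2$ to $\Psi$. Order them by decreasing absolute value. By comparison with the harmonic series, there is $d\le R$ such that the $d$-th absolute value $\lambda$ satisfies
$$d\sqrt\lambda\ge c\Psi/\log n.\tag{3}$$
Let $E$ be the span of the first $d$ of the corresponding eigenvectors, and let $\Pi$ be the orthogonal projection onto $E$. Then $\Pi_{ii}\le w/\sqrt\lambda$, and $|v^THv|\ge\lambda\|v\|_2^2$ for $v\in E$.

Put $\rho^2=d\sqrt\lambda/(288\,w\ln4n)$, and let $p$ be uniform in the ball of radius $\rho$ in $E$. The usual tail bound for a Euclidean ball gives
$$\Pr(|p_i|>1/12)\le2\exp\big(-d/(288\rho^2\Pi_{ii})\big)\le1/(2n).$$
So $E\cap B(1/12)$ contains at least half of this ball.

By Fact 2, $E\cap B(1/12)$ is covered by at most $\sum_{j\le d}\binom Rj\le(eR/d)^d$ convex subsets on each of which $G$ is affine. If $p,p'$ lie in the same subset, then
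$$\tfrac\lambda2\|p-p'\|_2^2\le\big|h(p)+h(p')-2h(\tfrac{p+p'}2)\big|\le2400\Delta.$$
Thus each subset lies in a ball of radius $C\sqrt{\Delta/\lambda}$.

Comparing volumes in $E$ gives $\rho\le C(R/d)\sqrt{\Delta/\lambda}$, that is, $(d\sqrt\lambda)^3\le CR^2w^2\Psi\log n$. The claim follows from (3). □

We also need an elementary observation.

**Remark 1** If an affine function has absolute value at most $a$ on more than half of $V_S$, then every entry of its gradient has absolute value at most $a$. Indeed, such a set of vertices contains an edge in every direction.

The next lemma deals with one range of magnitudes.

**Lemma 4** *Let $|S|\ge3$, let $T$ be a target that is not affine, and let $F$ be a max-sum of size $N\le n$. Assume that $F\le T$ on $V_S$ and that $\beta(F,T)\le1/20$. Then there are an integer $1\le t\le N$ and a set $J\subseteq S$ with $|J|\le C_1t\log^6n$, where $C_1$ is an absolute constant, such that one of the following holds.*

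*(i) $|S\setminus J|\le2$.*

*(ii) For each $\xi\in V_J$ there is a max-sum $F_\xi$ of size at most $N$, with $F_\xi\le T^\xi$ on $V_{S\setminus J}$, and*
$$\mathbb E_\xi N(F_\xi)\le N-t/8,\qquad\mathbb E_\xi\,\beta(F_\xi,T^\xi)\le\beta(F,T)+n^{-2}.$$

*Proof* Call a vertex *good* if $F=T$ there. At least $19/20$ of the vertices are good. Hence, for any three directions, some three-dimensional face in these directions has only good vertices.

*Step 1: normalization.* For each unit, subtract one of its pieces from all of its pieces and from $T$. Drop the units with a single piece. At most $n$ units remain, and each has the zero function as a piece.

Let $\sigma$ be the largest $\ell_1$-distance between two gradients in the same unit. If $\sigma=0$, or if no unit remains, then $T$ is constant on each of the faces just described. This forces $\alpha=0$ and makes $Q$ affine, contrary to the assumption. So we may rescale and assume $\sigma=1$.

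Now $F$ varies by at most $2n$ on $B(1)$. Write $Q(x)=x^TUx+b\cdot x+b_0$, where $U$ is symmetric with zero diagonal. On a three-dimensional face, the parity term contributes only to the constant and cubic coefficients of $T$. Reading off the other coefficients on faces of good vertices gives $|U_{ij}|\le n$ and $|b_i|\le3n^2$.

*Step 2: choice of precision.* For $0<\varepsilon\le1$, take in each unit a largest set of pieces whose gradients are at pairwise $\ell_1$-distance at least $\varepsilon$. Let $t(\varepsilon)$ be the sum of the cardinalities of these sets, each reduced by one.

We have $1\le t(\varepsilon)\le N\le n$. So there is an integer $0\le j\le\log n$ such that
$$\varepsilon=n^{-11j},\qquad\eta=n^{-11}\varepsilon,\qquad t:=t(\eta)\le2t(\varepsilon).$$
Note that $\log(1/\eta)=O(\log^2n)$.

Fix the sets that define $t(\eta)$, using the zero piece whenever the set is a singleton. They contain at most $2t$ nonzero gradients $a_1,a_2,\ldots$, each of $\ell_1$-norm at most 1. Replace the gradient of every piece by a chosen gradient of its unit within distance $\eta$, and keep its constant term. Among parallel pieces of a unit, retain the highest. This gives a max-sum $G$ of size $t$ with
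$$|F-G|\le n\eta\quad\text{on }B(1).\tag{4}$$

*Step 3: a matrix of low rank.* We use the maximal-volume principle [7]. Let $\tau=n^3\eta$. Choose disjoint sets $I,I'\subseteq S$ of equal size that maximize $|\det U_{II'}|/\tau^{|I|}$, where the empty determinant is 1. Compare this choice with those obtained by deleting a row and a column, exchanging a row, or adding a row and a column. We obtain, respectively:

- the entries of $U_{II'}^{-1}$ have absolute value at most $1/\tau$;
- for $i\notin I\cup I'$, the entries of $U_{iI'}U_{II'}^{-1}$ have absolute value at most 1;
- for distinct $i,j\notin I\cup I'$, we have $|U_{ij}-U_{iI'}U_{II'}^{-1}U_{Ij}|\le\tau$.

We claim that $|I|=O(t\log^2n)$. Write vertices as $(z,u)$ with $z\in V_I$. By Markov's inequality, at least $3/4$ of the vectors $z$ have the property that $(z,u)$ is good for at least $4/5$ of all $u$. Classify these $z$ by their parity and by the numbers $a_l\cdot(z,0)$, to precision $\eta$. There are at most $2(3/\eta)^{2t}$ classes.

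Suppose that two distinct vectors $z,z'$ share a class. By (4), $|F(z,u)-F(z',u)|\le3n\eta$ for all $u$. Since $z$ and $z'$ have the same parity, it follows that $|Q(z,u)-Q(z',u)|\le3n\eta$ for at least $3/5$ of all $u$. This difference is affine in $u$, so Remark 1 gives $\|(z-z')^TU_{II'}\|_\infty\le3n\eta$. Multiplying by $U_{II'}^{-1}$ yields $2\le3n^2\eta/\tau=3/n$, a contradiction. Thus $\frac342^{|I|}\le2(3/\eta)^{2t}$, which proves the claim.

For all $i,j\notin I\cup I'$, including $i=j$, replace $U_{ij}$ by $U_{iI'}U_{II'}^{-1}U_{Ij}$. Let $H$ be the symmetric part of the resulting matrix. It has rank at most $10|I|$ and entries of absolute value at most $n^2$. Off the diagonal, it differs from $U$ by at most $\tau$.

Put $h(x)=x^THx-\operatorname{tr}H+b\cdot x+b_0$. Then $|h-Q|\le n^5\eta$ on $V_S$. With $\eta_1=n^6\eta$, we get
$$G\le h+\eta_1\ \text{ on the parity class where }T=Q,\qquad F,G\ge h-\eta_1\ \text{ at good vertices.}\tag{5}$$
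Set $R=10|I|+2t+1=O(t\log^2n)$.

*Step 4: moves that are almost invisible.* Let $A$ be the matrix whose rows are the $a_l$, the vector $b$ and the rows of $H$. It has rank at most $R$. For $S'\subseteq S$, let $A'$ consist of its columns in $S'$, and put
$$\gamma=\eta/n^2,\qquad K=\mathrm{Id}+\gamma^{-2}A'^TA',\qquad M=\mathrm{Id}-K^{-1}.$$
The numbers $M_{ii}$ are known as ridge leverage scores [1].

The singular value decomposition shows that $0\preceq M\preceq\mathrm{Id}$ and $\|A'(\mathrm{Id}-M)\|\le\gamma/2$. So if $v\in\mathbb R^{S'}$, $\|v\|_\infty\le4$ and $u=v-Mv$, then $\|A'u\|_2\le2\gamma\sqrt n$. Consequently, whenever $x$ and $x+u$ lie in $B(3)$,
$$|a_l\cdot u|\le\eta/n,\qquad|G(x+u)-G(x)|\le\eta,\qquad|h(x+u)-h(x)|\le\eta.\tag{6}$$

Call $S'$ *spread* if $M_{ii}\le\delta:=1/(10^5\ln n)$ for all $i\in S'$. In that case $\|Me_i\|_2^2\le\delta$, and (1) gives
$$\Pr(\|MY\|_\infty>1/12)\le n^{-2}\quad\text{for every light }Y.\tag{7}$$

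*Step 5: construction of $J$.* From now on, $W,\Psi,w,\Delta$ refer to the principal submatrix $H'$ of $H$ on $S'$. Start with $S'=S$ and repeat the following while $|S'|\ge3$.

1. If $S'$ is not spread, delete an index with $M_{ii}>\delta$.
2. If $S'$ is spread and $\Delta>\eta_1$, delete an index with $W_{ii}=w$.
3. Otherwise, stop.

Let $J$ be the set of deleted indices. By Cramer's rule, deleting $i$ multiplies $\det K$ by $1-M_{ii}$. We always have $\det K\ge1$, and initially $\ln\det K=O(R\log^2n)$. So rule 1 is used $O(R\log^3n)$ times.

To analyse rule 2, fix the deleted coordinates to values $\xi$, and regard $F,G,h$ as functions on $\mathbb R^{S'}$. Whenever $|S'|\ge3$, Lemma 1(b), Jensen's inequality and (5) give, for every $\xi$,
$$G\le h+240\Delta+\eta_1\quad\text{on }B(1/3).\tag{8}$$

Suppose that rule 2 applies. By (2), we can choose $\xi$ with $\beta(F^\xi,T^\xi)\le1/20$. Let $p\in B(1/12)$, and let $X=p+Y$ be given by Lemma 1(a). This vertex is admissible. By (7) and Markov's inequality, there is an outcome in which $X$ is good, $\|MY\|_\infty\le1/12$ and $\|WY\|_2^2\le160\Delta$.

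The point $p+2MY$ then lies in $B(1/3)$. We apply (8) there and move to $p+2Y$ by (6), obtaining
$$G(p+2Y)\le h(p+2Y)+240\Delta+3\eta_1.$$
Since $X$ is the midpoint of $p$ and $p+2Y$, convexity and (5) give
$$G(p)\ge2G(X)-G(p+2Y)\ge h(p)-2Y^TH'Y-240\Delta-5\eta_1\ge h(p)-600\Delta.$$
Together with (8), this verifies the hypothesis of Lemma 3.

By Lemmas 2 and 3, each use of rule 2 multiplies $\Psi$ by at most $1-c/(R\log^2n)$. No deletion increases $\Psi$. Initially $\Psi\le n^3$, and rule 2 requires $\Psi^2\ge\Delta>\eta_1$. So rule 2 is used $O(R\log^4n)$ times, and $|J|=O(t\log^6n)$.

*Step 6: discarding pieces.* Assume that (i) fails. Then the final set $S'$ is spread and $\Delta\le\eta_1$, so that $\|H'\|\le\Psi^2\le n\eta_1$.

Fix any $\xi\in V_J$. On $B(1)$, the function $h$ is within $n^2\eta_1$ of an affine function $h_0$. With $\eta_2=n^9\eta$, inequalities (4) and (8) give
$$F\le h_0+\eta_2\quad\text{on }B(1/3).\tag{9}$$

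Call a vertex *central* if it equals $p+v$ for some $p\in B(1/12)$ and some $v$ with $\|Mv\|_\infty\le1/12$. Form $F_\xi$ by keeping the pieces that attain the maximum of their unit at some good central vertex of the face. If there is no such vertex, keep one piece of each unit. Then $F_\xi\le F^\xi\le T^\xi$ at the vertices, with equality at the good central ones. The required bound on $\beta$ follows from (7) and (2).

We next show that the kept pieces of a unit are close to each other. Let $x=p+v$ be good and central, let $\ell$ be a selection active at $x$, and let $q=p+Mv\in B(1/6)$. The gradient of each piece is within $\eta$ of $0$ or of some $a_l$. By (6), each piece therefore changes by at most $3\eta$ between $x$ and $q$. Using (5) and (6) again,
$$\ell(q)\ge F(x)-3n\eta\ge h(q)-\eta-\eta_1-3n\eta\ge h_0(q)-\eta_2.$$

By (9), the affine function $\varphi=h_0+\eta_2-\ell$ satisfies $\varphi\ge F-\ell\ge0$ on $B(1/3)$. This box contains $q+B(1/6)$, and $\varphi(q)\le2\eta_2$. Hence $\|\nabla\varphi\|_1\le12\eta_2$, and $\varphi\le8\eta_2$ on $B(1/3)$. It follows that $0\le F_k-\ell_k\le8\eta_2$ on $B(1/3)$ for every $k$.

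Every kept piece belongs to such a selection. Thus two kept pieces of one unit differ by at most $8\eta_2$ on $B(1/3)$, and so by at most $24\eta_2$ on the whole face.

Now consider the sets that define $t(\varepsilon)$. The difference of two pieces in one of these sets has a gradient entry of absolute value at least $\varepsilon/n>24\eta_2$. By Remark 1, applied on $V_S$, both pieces are kept for at most half of all $\xi$.

If the set has $e\ge2$ pieces, then on average at least $e(e-1)/4$ of its pairs lose a member. Each discarded piece lies in $e-1$ pairs, so on average at least $e/4$ pieces are discarded. Summing over the units gives $\mathbb E_\xi N(F_\xi)\le N-t(\varepsilon)/4\le N-t/8$. Undoing Step 1 changes neither the sizes nor the values of $\beta$. □

**Theorem 2** *If a max-sum of size $N$ agrees with a target $T$ on $\{-1,1\}^n$, then $T$ is affine on a face of codimension at most $CN\log^6n+2$.*

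*Proof* We may assume that $N\le n$. Let $\kappa(T)$ be the least codimension of a face on which $T$ is affine, and put $L=8(C_1\log^6n+1)$. We prove that
$$\kappa(T)\le L\,N(F)+20n\,\beta(F,T)+2\tag{10}$$
whenever $F\le T$ on $V_S$ and $N(F)\le n$. The theorem is the case $\beta=0$.

We use induction on $|S|+N(F)$. Inequality (10) is immediate if $|S|\le2$, if $T$ is affine, or if $\beta>1/20$. Otherwise we apply Lemma 4. In case (i), $\kappa(T)\le|J|+2\le L\,N(F)+2$.

In case (ii), the induction hypothesis applies to every pair $(F_\xi,T^\xi)$. Indeed, either $J$ is nonempty, or there is only one $\xi$ and the size has decreased. Since $\kappa(T)\le|J|+\kappa(T^\xi)$ for all $\xi$, averaging gives
$$\kappa(T)\le C_1t\log^6n+L\big(N(F)-t/8\big)+20n\,\beta(F,T)+20/n+2.$$
This implies (10), because $t\ge1\ge20/n$. □

### 3.3 The positive monomial, $k$-out-of-$n$ functions and parity.

We return to $0/1$ variables. The change of variables is affine, so Theorem 2 still applies. One more lemma is needed, because the positive monomial is itself constant on a large face.

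**Lemma 5** *Let $f$ be $f_{=0}$ or $f_{\ge2}$ on $\{0,1\}^S$. If a max-sum $F$ of size $N$ agrees with $-f$, then $|S|\le2N+5$.*

*Proof* Suppose that $|S|\ge2N+6$. The gradients of the selections span a space of dimension at most $N+1$. Choose a vector $u$ orthogonal to this space with maximal support $S_0$. Then $|S_0|\ge|S|-N-1\ge N+5$. Replacing $u$ by $-u$ if necessary, we may assume that it has at least three positive entries.

Let $x$ be the indicator vector of the positive entries, and let $\ell$ be a selection active at $x$, with gradient $a$. All neighbours of $x$ have weight at least two, so $F$ takes the value $F(x)$ at each of them. Since $\ell\le F$, we get $a_iu_i\ge0$ for all $i$. But $a\cdot u=0$, so $a$ vanishes on $S_0$. Set the variables outside $S_0$ to zero. On this face, $\ell$ is the constant $F(x)$.

If $f=f_{=0}$, this gives $0=\ell(0)\le F(0)=-1$, a contradiction.

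If $f=f_{\ge2}$, put $\Phi_k=F_k-\ell_k\ge0$. The sum $\sum_k\Phi_k$ equals 1 at weights 0 and 1, and it equals 0 at weight 2. For a piece $\varphi$ of $\Phi_k$ and distinct $i,j\in S_0$, we thus have
$$\varphi(e_i)+\varphi(e_j)=\varphi(0)+\varphi(e_i+e_j)\le\Phi_k(0).$$
So $\varphi(e_i)>\Phi_k(0)/2$ holds for at most one $i$, and for none if $\varphi$ is the zero piece. There are only $N<|S_0|$ other pieces. Hence some $i\in S_0$ satisfies $\Phi_k(e_i)\le\Phi_k(0)/2$ for all $k$. Summing over $k$ gives $1\le1/2$, a contradiction. □

**Theorem 3** *Let $n$ be sufficiently large. Let $f$ be $P_n$, $\pi_n$, $f_{=k}$ with $0\le k\le n$, or $f_{\ge k}$ with $2\le k\le n$. Every quadratization $g$ of $f$ satisfies*
$$\omega(g)\ge\frac{c\,n}{\log^6n}.$$

*Proof* Write $g(x,y)=Q(x)+\sum_ig_i(x,y^{(i)})$, where $g_i$ collects the terms that contain a variable of the $i$-th group. For fixed $y^{(i)}$, the function $g_i$ is affine in $x$. Therefore
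$$F:=\sum_i\max_{y^{(i)}}\big(-g_i(x,y^{(i)})\big)$$
is a max-sum of size $N=\omega(g)$, and $F=Q-f$ on $\{0,1\}^n$.

If $f=\pi_n$, then $Q-f$ is a target with $\alpha=1$. It is not affine on any face of dimension three, so Theorem 2 gives $n-2\le CN\log^6n+2$.

Next let $f$ be $f_{=0}$ or $f_{\ge2}$. On the face $x_1=x_2=1$, the function $f$ is constant, so $F$ is quadratic there. By Theorem 2, there is a set $S$ with $|S|\ge n-4-CN\log^6n$ such that $Q$ contains no product of two variables of $S$. Now set all variables outside $S$ to zero. Then $Q$ becomes affine, and $-f=F-Q$ is a max-sum of size $N$. Lemma 5 gives $|S|\le2N+5$, and the bound follows.

Finally, fixing or complementing original variables does not change the groups, and it reduces the remaining cases to the last two:

- If $k\ge n/2$, setting $n-k$ variables to zero turns $f_{=k}$ and $f_{\ge k}$ into $P_k$, which is $f_{=0}$ in the complemented variables.
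- If $k<n/2$, setting $k$ variables to one turns $f_{=k}$ into $f_{=0}$, and setting $k-2$ variables to one turns $f_{\ge k}$ into $f_{\ge2}$.

In each case at least $n/2$ variables remain. □

Since $(2^s-1)/s$ increases with $s$, a quadratization with groups of size at most $s$ has load at most $m2^s/s$. This gives the following consequence.

**Corollary 1** *For the functions of Theorem 3, a quadratization whose groups have size at most $s$ uses $\Omega\big(sn/(2^s\log^6n)\big)$ auxiliary variables. In particular, if it uses $(\log n)^{O(1)}$ auxiliary variables, then one of its groups has size at least $\log n-O(\log\log n)$.*

## 4 Upper bounds.

The following identity lets several groups share one minimization.

**Remark 2** Let $0=u_0<u_1<\dots<u_p$ be integers. If $\psi$ is first nonincreasing and then nondecreasing on $\{0,\ldots,u_p\}$, then
$$\min_{0\le j\le u_p}\psi(j)=\sum_{k=1}^p\ \min_{u_{k-1}\le j\le u_k}\psi(j)-\sum_{k=1}^{p-1}\psi(u_k).\tag{11}$$
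To see this, fix an interval that contains a minimizer. Each interval to its left contributes the value at its right end, and each interval to its right contributes the value at its left end.

### 4.1 Symmetric functions.

The construction of [5] stores the values of a function on the edges of a complete bipartite graph, which uses about half of the available products. We use all edges of a complete graph. The difficulty is to tell the two ends of the selected edge apart, and a logarithmic number of extra variables resolves it.

**Lemma 6** *Let $b\ge3$, let $y=(y_0,\ldots,y_{b-1})$, and let $z$ consist of $\lceil2\log b\rceil$ binary variables. There are a quadratic polynomial $\varphi(y,z)$ with nonnegative integer values and an affine function $v(y,z)$ with the following properties.*

*(a) For each pair $i<j$, $\varphi$ has exactly one zero with $y=e_i+e_j$, and it has no other zeros.*

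*(b) At this zero, $v=\binom j2+i$. Hence $v$ maps the zeros bijectively onto $\{0,\ldots,\binom b2-1\}$.*

*Proof* Let $z^{(0)}=0$, and for $j\ge1$ let $z^{(j)}$ be the binary expansion of $\binom{j-1}2$. The Hamming distance $d_j(z)$ from $z$ to $z^{(j)}$ is affine in $z$. Put
$$\varphi(y,z)=K(|y|-2)^2+\sum_i i\,y_i\,d_i(z)-\sum_{i<j}i\,d_i(z^{(j)})\,y_iy_j.$$
For a large integer $K$, this is positive whenever $|y|\ne2$. For $y=e_i+e_j$ with $i<j$, it equals
$$i\big(d_i(z)+d_j(z)-d_i(z^{(j)})\big)+(j-i)\,d_j(z).$$
By the triangle inequality, this is nonnegative, and it vanishes exactly when $z=z^{(j)}$.

Finally, take $v=\sum_{l\ge0}2^lz_l+\sum_i i\,y_i-1$. Its value at this zero is $\binom{j-1}2+i+j-1=\binom j2+i$. □

**Theorem 4** *Let $f(x)=r(\Lambda(x))$, where $\Lambda:\{0,1\}^n\to\{0,\ldots,D\}$ is linear and $r$ is arbitrary. Let $b\ge3$ and $p\ge1$ satisfy $p\big(\binom b2-1\big)\ge D$. Then $f$ has a quadratization whose auxiliary variables form $p$ sets of size $b+\lceil2\log b\rceil$, with no products between different sets.*

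*Proof* Set $r(j)=0$ for $j>D$, and let $u_k=k\big(\binom b2-1\big)$. Choose $K>2\max|r|$ and put
$$\psi_x(j)=K(j-\Lambda(x))^2+r(j).$$
This function decreases up to $j=\Lambda(x)$ and increases afterwards. Its minimum is $f(x)$.

For $k=1,\ldots,p$, take a separate copy of the variables of Lemma 6 and define
$$g_k=K\big(u_{k-1}+v(y,z)-\Lambda(x)\big)^2+\sum_{i<j}r\Big(u_{k-1}+\binom j2+i\Big)y_iy_j+K'\varphi(y,z).$$
For sufficiently large $K'$, the minimum of $g_k$ over $(y,z)$ is attained at a zero of $\varphi$. It therefore equals $\min_{u_{k-1}\le j\le u_k}\psi_x(j)$. Each $\psi_x(u_k)$ is quadratic in $x$. By (11), the polynomial $\sum_{k=1}^pg_k-\sum_{k=1}^{p-1}\psi_x(u_k)$ is a quadratization of $f$. □

**Corollary 2** *The worst-case number of auxiliary variables is:*

*(a) $\sqrt{2n}+O(\log n)$ for symmetric functions;*

*(b) $(2+o(1))n/s$ for symmetric functions with groups of size at most $s$, provided that $s/\log n\to\infty$ and $s=o(\sqrt n)$;*

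*(c) $2^{(n+1)/2}+O(n)$ for all pseudo-Boolean functions, and for zero until $k$ functions with $k$ fixed.*

*Proof* The lower bounds are in Section 3.1. With $p=1$, Theorem 4 uses $\sqrt{2D}+\log D+O(1)$ auxiliary variables. Take $\Lambda=|x|$ for (a), and $\Lambda=\sum_i2^{i-1}x_i$ for (c). For (b), take $b=s-\lceil2\log s\rceil$, so that $p=(2+o(1))n/s^2$ sets suffice. □

### 4.2 Exact $k$-out-of-$n$ and at least $k$-out-of-$n$ functions.

We start from a representation by second differences, as in [2], and merge its terms into groups.

**Theorem 5** *For all $s\ge1$ and $0\le k\le n$, the functions $f_{=k}$ and $f_{\ge k}$ have quadratizations with groups of size at most $s$ and at most $s\big(\frac n{2^s-1}+2\big)+3$ auxiliary variables. For $s\le\log n$, their load is $O(n)$.*

*Proof* Write the function as $r(|x|)$, with $r$ defined on all integers in the obvious way. Let $d_j=r(j-1)-2r(j)+r(j+1)$. Then $d_j\le1$ for all $j$, and $d_j=0$ when $|j-k|\ge2$. For any finite set of integers $I\supseteq\{1,\ldots,n-1\}$, comparing second differences shows that
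$$r(|x|)=\binom{|x|}2+\sum_{j\in I}(1-d_j)\min(0,j-|x|)+\text{an affine function of }|x|.$$

Let $I$ consist of $k-1,k,k+1$ and of at most $\frac n{2^s-1}+2$ further disjoint intervals, each containing $2^s-1$ integers. Each of the three special terms needs one auxiliary variable, since $1-d_j\ge0$. An interval that starts at $a$ contributes
$$\sum_{j=a}^{a+2^s-2}\min(0,j-|x|)=\min_{0\le v\le2^s-1}\Big(v(a-|x|)+\binom v2\Big),$$
where $v$ is an integer. Writing $v$ in binary quadratizes this term with $s$ auxiliary variables. □

### 4.3 The positive monomial and the parity function.

For these two functions, any group sizes with sufficient load will do.

**Theorem 6** *Let $s_1,\ldots,s_p$ be positive integers with $\sum_i(2^{s_i}-1)\ge\lfloor\frac{n-1}2\rfloor$. Then $P_n$ and $\pi_n$ have quadratizations with groups of sizes $s_1,\ldots,s_p$.*

*Proof* Let $u_k=\sum_{i\le k}(2^{s_i}-1)$. We use variants of the polynomials of [5]:
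$$\psi_x(j)=\tfrac12(n-|x|-2j-1)(n-|x|-2j-2)\ \text{ for }P_n,\qquad\psi_x(j)=(|x|-2j-1)^2\ \text{ for }\pi_n.$$
Both are convex in $j$ and nonnegative at integers.

The first vanishes at $j=\lfloor(n-|x|-1)/2\rfloor$ if $|x|<n$, and has minimum 1 over $j\ge0$ if $|x|=n$. The second has minimum 0 or 1 on $\{0,\ldots,u_p\}$, according as $|x|$ is odd or even. So in both cases $\min_{0\le j\le u_p}\psi_x(j)$ is the required function. By (11), the polynomial
$$g(x,y)=\sum_{k=1}^p\psi_x\Big(u_{k-1}+\sum_{l=0}^{s_k-1}2^ly_{k,l}\Big)-\sum_{k=1}^{p-1}\psi_x(u_k)$$
is a quadratization. □

With groups of size one, Theorem 6 gives Ishikawa's count $\lfloor\frac{n-1}2\rfloor$. With a single group, it gives the count $\lceil\log n\rceil-1$ of [5].

## 5 Conclusions

For the positive monomial, parity and the $k$-out-of-$n$ functions of Theorem 3, the least possible load lies between $\Omega(n/\log^6n)$ and $O(n)$. The logarithmic quadratizations of [5] therefore cannot be split into substantially smaller groups: up to logarithmic factors, each variable removed from the largest group doubles the number of auxiliary variables. For the hardest symmetric functions, counting coefficients gives the right answer, including the leading constant.

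We have not removed the factor $\log^6n$. We conjecture that the least load is $\Theta(n)$. A sharper question is whether the condition of Theorem 6 is necessary, as it is for a single group by [5]. It would also be of interest to replace the size of the groups by a weaker parameter, such as the treewidth of the graph of products between auxiliary variables.
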